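\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\R{{\mathbb R}}
\def\L{{\bf L}}
\def\HH{{\bf H}}
\def\C{{\cal C}}
\def\O{{\cal O}}
\def\bfk{{\bf k}}
\def\bfn{{\bf n}}
\def\bfu{{\bf u}}
\def\bfi{{\bf i}}
\def\bfj{{\bf j}}
\def\ve{\varepsilon}
\def\ov{\overline}
\def\la{\langle}
\def\ra{\rangle}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Existence and loss of uniqueness for a flexible artificial root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the flexible root model of Ancona, Bressan and Chiri. For $\C^1$ obstacles, continuous soil hardness and feedback, and a root whose base is off the obstacle, we prove that a local solution with angular velocity bounded in $\L^2$ exists if and only if the initial configuration is not ``jammed''. Jammed configurations form an explicit, in general proper, subclass of the breakdown configurations. We then show that the model is not well posed. Take any $\C^3$ obstacle, any $\C^1$ hardness and feedback, and a straight root which touches the obstacle only with its tip, perpendicularly, at a point of positive hardness. Arbitrarily close to it there are smooth initial curves, not in breakdown configuration, with two solutions. For $\C^2$ obstacles and Lipschitz data, uniqueness holds if the hardness vanishes, or if one solution has only transversal tip contact and satisfies two nondegeneracy conditions.
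\end{abstract}

\section{Introduction}

A robotic root explores the ground by adding material at its tip, which is steered by a feedback control. If the body is flexible, hard soil and rocks can also bend the part that has already grown. Ancona, Bressan and Chiri~\cite{ABC} describe such a device by a curve in $\R^3$, whose bending rate minimizes an elastic energy plus two nonsmooth costs, for sweeping and for penetrating the soil. The minimization is subject to the unilateral constraints imposed by the rocks.

Their main result \cite[Theorem 4.2]{ABC} concerns a $\C^2$ obstacle, a smooth hardness and a Lipschitz feedback. It provides a solution whenever the initial curve is not a {\it breakdown configuration}. This notion comes from the model of plant stems of Bressan, Palladino and Shen~\cite{BPS}, where the soil is absent and where uniqueness was proved by Bressan and Palladino~\cite{BP}. In \cite[Section 3]{ABC} it is proposed to establish the well-posedness of the root model along the lines of~\cite{BP}. This step is left open there.

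Our first result, Theorem~\ref{t:1}, replaces the sufficient condition for local existence by a necessary and sufficient one, within the class of solutions with bounded angular velocity. It only needs a $\C^1$ obstacle and continuous hardness and feedback. In particular, some breakdown configurations do admit solutions. The curves which do not will be called {\it jammed}. We also prove that a solution can stop in finite time only by approaching jammed curves in the uniform norm. This continuation statement differs from the one in~\cite{ABC}, as explained in Remark~\ref{r:cont}.

Next we turn to well-posedness, which fails in general. By Theorem~\ref{t:3}, for every sufficiently smooth obstacle, hardness and feedback, solutions branch from suitable nearly straight initial curves, provided that the hardness is positive at the contact point. This happens even for a flat wall in a homogeneous soil, with no steering. On the positive side, Theorem~\ref{t:2} gives uniqueness and H\"older dependence on the initial data in the presence of soil, for solutions with transversal tip contact which satisfy two nondegeneracy conditions.

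Several tools are borrowed. The existence proof follows the approach to slow viable solutions of differential inclusions \cite{AC,FS,Pa}. Lemma~\ref{l:push} extends \cite[Lemma 2]{BPS}. Comparing two curves through a field of rotations is the idea of~\cite{BP}, and the case of zero hardness in Theorem~\ref{t:2} is an adaptation of their theorem. Our treatment of the contact force in that proof follows the method of Brokate, Krej\v c\'\i\ and Schnabel \cite{BKS} for smooth constraints. The branching is a second order analogue of a repelling switching surface~\cite{Fi}.

Section~\ref{s:2} recalls the model, and Section~\ref{s:3} describes the jammed configurations. Solutions are constructed in Section~\ref{s:4}. Sections~\ref{s:5} and~\ref{s:6} deal with uniqueness and with its failure.

\section{The flexible root model}\label{s:2}

\subsection{The instantaneous minimization problem}

The following assumptions are in force throughout.
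\begin{itemize}
\item[{\bf (A)}] The obstacle $\Omega\subset\R^3$ is an open set with $\C^1$ boundary. The hardness $h:\R^3\to[0,\infty[$ is continuous, and $\alpha>0$. The control $\bfu=\bfu(t,P,\bfk)$ is locally bounded, measurable in $t$ and continuous in $(P,\bfk)$.
\end{itemize}
We fix $\phi\in\C^1(\R^3)$ with $\Omega=\{\phi<0\}$ and $\partial\Omega=\{\phi=0\}$, such that $\bfn\doteq\nabla\phi$ is the unit outer normal on $\partial\Omega$. If the boundary is $\C^m$ with $m\geq2$, we take $\phi\in\C^m$, equal to the signed distance near $\partial\Omega$. Norms of functions are $\L^2$ norms unless otherwise indicated.

A {\it configuration} of length $t>0$ is a curve $\gamma\in\HH^2([0,t];\R^3)$ with $|\gamma'|=1$ which does not enter $\Omega$, and satisfies $\gamma(0)\notin\ov\Omega$. The last requirement is made in~\cite{BPS}, and is also needed for \cite[Lemma 4.1]{ABC}. We write
$$\bfk\doteq\gamma',\qquad P\doteq\gamma(t),\qquad \beta\doteq\alpha h(P),\qquad K\doteq\{s\in[0,t]\,;\ \gamma(s)\in\partial\Omega\}.$$
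An angular velocity $\omega\in\L^2([0,t];\R^3)$, with primitive $W(s)\doteq\int_0^s\omega$, produces the velocity $v=A\omega$, where
\begin{equation}\label{A}
A\omega(s)\doteq\int_0^s\omega(\sigma)\times(\gamma(s)-\gamma(\sigma))\,d\sigma=\int_0^sW\times\bfk\,d\sigma .
\end{equation}
The adjoint operator acts on vector measures by $A^*F(\sigma)=\int_{[\sigma,t]}(\gamma(s)-\gamma(\sigma))\times dF(s)$. The normal velocity is $w\doteq v-\la v,\bfk\ra\bfk$, and the velocity of the growing tip is $\dot P\doteq\bfk(t)+v(t)$.
\begin{itemize}
\item[{\bf (OP)}] {\it Minimize
\begin{equation}\label{J}
J(\omega)\doteq\int_0^t|\omega|^2ds+\int_0^th(\gamma)\,|v\times\bfk|\,ds+\beta\,\la\dot P,\bfk(t)\ra_+
\end{equation}
subject to $\la\bfn,v\ra\geq0$ on $K$, and to $\la\bfn(P),\dot P\ra\geq0$ if $t\in K$.}
\end{itemize}
We have $\la\bfn,\bfk\ra=0$ on $K\setminus\{t\}$, and $\la\bfn,\bfk\ra\leq0$ at the tip if $t\in K$. Hence the constraints are equivalent to
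\begin{equation}\label{con}
\big\la\bfn(\gamma(s)),\,A\omega(s)+\tfrac st\,\bfk(s)\big\ra\geq0\qquad\hbox{for all } s\in K.
\end{equation}

\subsection{The evolution problem}

Let $\ov\gamma$ be a configuration of length $t_0$. As in \cite{ABC,BPS}, curves are prolonged beyond the tip by a straight segment. The equations of motion \cite[(4.12)]{ABC} are $\gamma(t,s)=\ov\gamma(0)+\int_0^s\bfk(t,\sigma)\,d\sigma$ and
\begin{equation}\label{ev}
\bfk(t,s)=\ov\gamma'(s\wedge t_0)+\int_{t_0}^t\Big(W(\tau,s)+{\bf 1}_{\{\tau<s\}}\bfu(\tau)\Big)\times\bfk(\tau,s)\,d\tau .
\end{equation}
We abbreviate $P(t)=\gamma(t,t)$ and $\bfk(t)=\bfk(t,t)$.

\begin{definition}\label{d:sol}
A {\bf solution} on $[t_0,T]$ is a map $\gamma$ satisfying (\ref{ev}) with $\bfu(t)=\bfu(t,P(t),\bfk(t))$, for some $\omega\in\L^\infty([t_0,T];\L^2)$ vanishing for $s>t$, such that
\begin{itemize}
\item[(i)] $\gamma(t,s)\notin\Omega$ whenever $s\leq t$;
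\item[(ii)] for a.e.~$t$, the function $\omega(t,\cdot)$ solves {\bf (OP)} for the configuration $\gamma(t,\cdot)$.
\end{itemize}
A solution on $[t_0,T[$ is a map which is a solution on each $[t_0,T']$ with $T'<T$.
\end{definition}

\begin{remark}
By Lemma~\ref{l:kin} below, $\|\gamma(t',\cdot)-\gamma(t,\cdot)\|_{\HH^2([0,t])}\leq C(t'-t)$ for $t<t'$. This is how we read the Lipschitz requirement in \cite[Definition 3.3]{ABC}. On the whole interval $[0,T]$ it holds if $\bfu\equiv0$. It cannot hold when $\bfu\times\bfk\neq0$, because the new arc contributes a term of order $\sqrt{t'-t}$.
\end{remark}

\section{Jammed configurations}\label{s:3}

A breakdown configuration, in the sense of \cite{ABC,BPS}, is one which satisfies
\begin{itemize}
\item[{\bf (B)}] $P\in\partial\Omega$, $\ \bfk(t)=-\bfn(P)$, and $\gamma''=0$ a.e.~outside $K$.
\end{itemize}
The actual obstruction to growth is a system of contact forces which exerts no bending moment. Since $K$, $A$ and $A^*$ do not involve derivatives of $\gamma$, this makes sense for Lipschitz curves.

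\begin{definition}
A Lipschitz curve $\gamma:[0,t]\to\R^3\setminus\Omega$ is {\bf jammed} if $A^*(\bfn\mu)=0$ for some probability measure $\mu$ on $K$.
\end{definition}

\begin{lemma}\label{l:jam}
A configuration is jammed if and only if
\begin{itemize}
\item[{\bf (B$^*$)}] it satisfies {\bf (B)}, and $\gamma''=m\,\bfn(\gamma)$ a.e.~on $K$, for some function $m\geq0$.
\end{itemize}
In this case, every measure $\mu$ as above has $\mu(\{t\})>0$.
\end{lemma}

\noindent{\bf Proof.} Set $F(\sigma)\doteq\int_{]\sigma,t]}\bfn\,d\mu$. By Fubini's theorem, $A^*(\bfn\mu)(\sigma)=\int_\sigma^t\bfk\times F\,ds$. If this vanishes identically, then $F=-\lambda\bfk$ on $[0,t[$, where $\lambda=-\la F,\bfk\ra$ is right continuous and has bounded variation. On $]0,t[$ we have
$$d\lambda=\la\bfn,\bfk\ra\,d\mu-\la F,\bfk'\ra\,ds=0 .$$
Therefore $\lambda$ is constant, $\bfn\,d\mu=\lambda\bfk'ds$ on $]0,t[$, and $\mu(\{t\})\bfn(P)=-\lambda\bfk(t)$. Since $0\notin K$ and $\mu\neq0$, we have $\lambda\neq0$. Thus $\mu(\{t\})>0$, $t\in K$, and $\bfk(t)=\pm\bfn(P)$. The inequality $\la\bfn,\bfk\ra\leq0$ selects the minus sign. Hence $\lambda>0$, and {\bf (B$^*$)} follows.

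Conversely, if {\bf (B$^*$)} holds, the measure $m{\bf 1}_K\,ds+\delta_t$ yields $F=-\bfk$. It suffices to normalize it. \qed

\begin{remark}\label{r:ex}
Consider a root which reaches a ball along a tangent, follows an arc of a great circle, leaves along a tangent, and hits a second ball perpendicularly. It satisfies {\bf (B)}, but it is not jammed, because $m<0$ on the arc. More generally, for a $\C^2$ obstacle one has $(\phi\circ\gamma)''=0$ a.e.~on $K$, so that $m=-\la D^2\phi\,\bfk,\bfk\ra$. If all components of $\Omega$ are convex, a jammed configuration is therefore a straight segment.
\end{remark}

\section{Construction of solutions}\label{s:4}

\subsection{Two preliminary lemmas}

We denote by $[a]$ the matrix of the map $y\mapsto a\times y$. Let measurable functions $\omega(t,s)$ and $\bfu(t)$ be given, with $\omega=0$ for $s>t$ and $\|\omega(t)\|,|\bfu(t)|\leq M$. Writing $\ov\bfk=\ov\gamma'$, define rotation matrices by
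$$\ov Q'=[\ov\bfk\times\ov\bfk']\,\ov Q,\quad\ov Q(0)=I,\qquad\quad Q_t=[W+{\bf 1}_{\{t<s\}}\bfu]\,Q,\quad Q(t_0,s)=\ov Q(s\wedge t_0).$$
The solution of the linear equation (\ref{ev}) is then $\bfk=Q\,\ov\bfk(0)$.

\begin{lemma}\label{l:kin}
One has $Q_s=0$ for $s>t$, while for $s<t$
\begin{equation}\label{x}
Q_s=Q[x],\qquad x(t,s)=x^0(s)+\int_{t_0}^tQ^T\omega(\tau,s)\,d\tau .
\end{equation}
Here $x^0=\ov Q^T(\ov\bfk\times\ov\bfk')$ on $[0,t_0]$, and $x^0(s)=Q^T(s,s)\bfu(s)$ for $s>t_0$. In particular $\bfk$ is Lipschitz in $t$ and bounded in $\HH^1$ as a function of $s$, with constants depending only on $\ov\gamma,M,T$. Moreover, for a.e.~$t$,
\begin{equation}\label{th}
\frac d{dt}\gamma(t,\theta t)=v(t,\theta t)+\theta\,\bfk(t,\theta t)\qquad\hbox{for all }\theta\in[0,1].
\end{equation}
\end{lemma}

\noindent{\bf Proof.} For $s<s'$ we have
$$\frac d{dt}\Big(Q^T(t,s)Q(t,s')\Big)=Q^T(t,s)\Big[\int_s^{s'}\omega(t,\sigma)\,d\sigma+{\bf 1}_{\{s\leq t<s'\}}\bfu(t)\Big]Q(t,s').$$
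An integration in time shows that $Q$ is continuous and $Q(t,\cdot)\in\HH^1$. Dividing by $s'-s$ and letting $s'\to s$ at Lebesgue points gives the formulas for $Q_s$. Next, $\gamma_s$ is continuous, while $\gamma_t$ is uniformly Lipschitz in $s$ and equals $v$ for $s\leq t$. This yields (\ref{th}) in integrated form, for each $\theta$. The right side is equicontinuous in $\theta$, so the exceptional set of times can be chosen independent of $\theta$. \qed

\medskip
The neighborhood in the next lemma is taken in the uniform norm. No bound on the curvature is involved.

\begin{lemma}\label{l:push}
Let $\gamma_*:[0,t_*]\to\R^3\setminus\Omega$ be Lipschitz and not jammed. There exist $\rho,M>0$ and $\omega^*\in\L^2(\R_+)$ with the following properties. If a configuration $\gamma$ of length $t$ satisfies
\begin{equation}\label{U}
|t-t_*|\leq\rho,\qquad|\gamma-\gamma_*|\leq\rho\quad\hbox{on }[0,t\wedge t_*],
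\end{equation}
then
\begin{equation}\label{sl}
\la\bfn(\gamma(s)),A\omega^*(s)\ra\geq|\bfn(\gamma(s))|+1\qquad\hbox{whenever }\phi(\gamma(s))\leq\rho,
\end{equation}
and $J(\omega)\leq J(\omega^*)$ implies $\|\omega\|\leq M$. Moreover {\bf (OP)} has a unique solution, which satisfies
\begin{equation}\label{KT}
2\omega+A^*\big(h\,\xi\,ds+\eta\beta\,\bfk(t)\,\delta_t-\bfn\mu\big)=0 .
\end{equation}
Here $\mu\geq0$ is a measure on $K$ with $\mu(K)\leq M$, the vector $\xi(s)$ is a subgradient of $y\mapsto|y\times\bfk(s)|$ at $v(s)$, and $\eta$ is a subgradient of the positive part at $\la\dot P,\bfk(t)\ra$. Thus $\eta\in[0,1]$, $|\xi|\leq1$, and $\xi=w/|w|$ where $w\neq0$.
\end{lemma}

\noindent{\bf Proof.} If $\gamma_*$ has no contact point, take $\omega^*=0$. Otherwise the functions $A^*(\bfn\mu)$, with $\mu$ a probability measure on the contact set of $\gamma_*$, form a compact convex subset of $\L^2$ which does not contain $0$. Separating it from $0$, we find $\omega^*$ such that $\la\bfn,A\omega^*\ra\geq3$ on this contact set. Extend $\omega^*$ by zero. By the first formula in (\ref{A}), $A\omega^*$ depends continuously on $\gamma$ in the uniform norm. Compactness now gives (\ref{sl}) for small $\rho$.

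The values $J(\omega^*)$ are bounded under (\ref{U}), which gives the bound on $\|\omega\|$. The functional $J$ is continuous and uniformly convex, and $\omega^*$ satisfies (\ref{con}) strictly. Hence there is a unique minimizer. Because of the strict inequality, the multiplier rule \cite[Section 8.3]{Lu} for an affine constraint with values in $\C(K)$ provides a nonnegative measure $\mu$ satisfying (\ref{KT}). Pairing (\ref{KT}) with $\omega^*$ and using (\ref{sl}), we bound $\mu(K)$. \qed

\subsection{A necessary and sufficient condition for existence}

\begin{theorem}\label{t:1}
Assume {\bf (A)}, and let $\ov\gamma$ be a configuration of length $t_0$.
\begin{itemize}
\item[(i)] A solution with initial data $\ov\gamma$, in the sense of Definition~\ref{d:sol}, exists on some interval $[t_0,T]$ with $T>t_0$ if and only if $\ov\gamma$ does not satisfy {\bf (B$^*$)}.
\item[(ii)] Every solution has a maximal extension, defined on an interval $[t_0,T^*[$ or ending at a jammed configuration at time $T^*$. If $T^*<\infty$, every uniform limit of $\gamma(t_n,\cdot)$, with $t_n\to T^*$, is jammed. If in addition $\|\gamma_{ss}(t_n,\cdot)\|$ remains bounded, the limit is a configuration satisfying {\bf (B$^*$)}.
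\end{itemize}
\end{theorem}

\noindent{\bf Proof. 1.} Assume that $\ov\gamma$ is not jammed, and apply Lemma~\ref{l:push} with $\gamma_*=\ov\gamma$. On bounded time intervals the control is bounded, because $|P(t)-\ov\gamma(0)|\leq t$. We can thus choose $T>t_0$ so that every motion (\ref{ev}) with $\|\omega(t)\|\leq M$ satisfies (\ref{U}) on $[t_0,T]$.

Fix $0<\delta<\min\{\rho,1\}$ and a time step $\ve\leq\delta$, and set $t_j=t_0+j\ve$. Given the configuration $\gamma(t_j,\cdot)$, let $\omega_j$ minimize $J$ subject to
\begin{equation}\label{cd}
\big\la\bfn,\,A\omega(s)+\tfrac s{t_j}\bfk(t_j,s)\big\ra\geq\delta\qquad\hbox{whenever } s\leq t_j\hbox{ and }\phi(\gamma(t_j,s))\leq\delta .
\end{equation}
By (\ref{sl}), $\omega^*$ is a competitor, so $\|\omega_j\|\leq M$. Extend $\omega_j$ by zero. On $[t_j,t_{j+1}]$, solve (\ref{ev}) with $\omega=\omega_j$ and with control $\bfu(t,P(t_j),\bfk(t_j))$.

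By (\ref{th}), the function $t\mapsto\phi(\gamma(t,\theta t))$ has derivative $\la\bfn,A\omega_j+\theta\bfk\ra$. By Lemma~\ref{l:kin}, this derivative has a bound and a modulus of continuity on $[t_j,t_{j+1}]$ which do not depend on $j,\theta,\ve$. At time $t_j$, either the function exceeds $\delta$ or its derivative is at least $\delta$. If $\ve=\ve(\delta)$ is small enough, the function thus remains nonnegative. By induction we obtain configurations $\gamma^\delta(t,\cdot)$ for all $t\in[t_0,T]$.

\step{2} Along a sequence $\delta\to0$ we have $\bfk^\delta\to\bfk$ uniformly, and $\omega^\delta\rightharpoonup\omega$ weakly in $\L^2([t_0,T]\times[0,T])$, with $\|\omega(t)\|\leq M$. The controls converge boundedly and pointwise to $\bfu(t,P(t),\bfk(t))$. Hence the limit satisfies (\ref{ev}) and does not enter $\Omega$.

Let $t\in\,]t_0,T[$ be a time where (\ref{th}) holds. If $\gamma(t,\theta t)\in\partial\Omega$, then $\tau\mapsto\phi(\gamma(\tau,\theta\tau))$ has a minimum at $t$. Therefore $\omega(t)$ satisfies (\ref{con}).

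\step{3} We show that $\omega(t)$ is optimal. Fix $t$, let $J$ be the functional associated with $\gamma(t,\cdot)$, and let $\omega^\flat$ solve {\bf (OP)}. For $0<\vartheta<1$, the function $\omega_\vartheta\doteq(1-\vartheta)\omega^\flat+\vartheta\omega^*$ satisfies (\ref{con}) with $\vartheta$ in place of $0$. For small $\delta$, by uniform convergence, its restriction satisfies (\ref{cd}) at the last node $t_j\leq t$. The functionals associated with $\gamma^\delta(t_j,\cdot)$ converge to $J$, uniformly on bounded sets of functions supported in $[0,t_j]$. Hence $\limsup_\delta J(\omega^\delta(t))\leq J(\omega_\vartheta)$. Letting $\vartheta\to0$, we obtain
$$\limsup_{\delta\to0}J(\omega^\delta(t))\leq J(\omega^\flat).$$
By Mazur's lemma, suitable convex combinations of the tails of the sequence $\omega^\delta(t)$ converge to $\omega(t)$ in $\L^2$, for a.e.~$t$. By convexity, $J(\omega(t))\leq J(\omega^\flat)$. Together with step 2, this shows that $\gamma$ is a solution.

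\step{4} Suppose now that $\ov\gamma$ is jammed, with measure $\mu$, and that a solution exists. The Lipschitz function
$$\Theta(t)\doteq\int\phi\big(\gamma(t,ts/t_0)\big)\,d\mu(s)$$
is nonnegative and vanishes at $t_0$. Since $\|\omega(t)\|$ is bounded, (\ref{th}) gives, as $t\to t_0$,
$$\dot\Theta(t)=\la\omega(t),A^*(\bfn\mu)\ra+\int\frac s{t_0}\la\bfn,\ov\bfk\ra\,d\mu+o(1)=-\mu(\{t_0\})+o(1),$$
where $A^*$ and $\bfn$ refer to $\ov\gamma$. Since $\mu(\{t_0\})>0$, this is impossible. By Lemma~\ref{l:jam}, (i) is proved.

\step{5} Maximal extensions exist by Zorn's lemma. By (i), if such an extension is defined at its final time, it is jammed there. Let $T^*<\infty$, and assume that $\gamma(t_n,\cdot)$ converges uniformly to a curve $\gamma_*$ which is not jammed. Apply Lemma~\ref{l:push} to $\gamma_*$. As long as (\ref{U}) holds, we have $\|\omega\|\leq M$ and hence $|\gamma_t|\leq C$. For large $n$, (\ref{U}) therefore holds on all of $[t_n,T^*[$. By Lemma~\ref{l:kin} the solution extends to $T^*$, and $\gamma(T^*,\cdot)=\gamma_*$ is a configuration. By (i) it extends further, a contradiction.

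Finally, an $\HH^2$ bound implies convergence in $\C^1$ to a configuration, and Lemma~\ref{l:jam} applies. \qed

\begin{remark}\label{r:lin}
Steps 1--3 remain valid for the functional $J^\eta$, $\eta\in\{0,1\}$, obtained by replacing the last term in (\ref{J}) with $\eta\beta\la\dot P,\bfk(t)\ra$. Indeed, $J^\eta$ has the same convexity and continuity properties, and $J^\eta(\omega)\geq\|\omega\|^2-C(1+\|\omega\|)$.
\end{remark}

\begin{remark}\label{r:cont}
Theorem 4.2 of \cite{ABC} also asserts that, if $T^*<\infty$, a configuration satisfying {\bf (B)} is reached. The last step of its proof uses up to time $T^*$ an $\HH^2$ estimate which was established only near the initial curve. We neither use nor claim that assertion without a curvature bound. Part (ii) sharpens it when such a bound holds along a sequence, and describes the limit curves in the remaining case.
\end{remark}

\section{Uniqueness and continuous dependence}\label{s:5}

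In the presence of soil we consider solutions on $[t_0,T]$ which, for some $c>0$, satisfy the following conditions.
\begin{itemize}
\item[{\bf (C1)}] At every time only the tip can touch $\partial\Omega$, and in this case $\la\bfn(P),\bfk(t)\ra<0$.
\item[{\bf (C2)}] For a.e.~$t$, one has $|\la\dot P(t),\bfk(t)\ra|\geq c$.
\item[{\bf (C3)}] Setting $z(t,s)\doteq\int_0^s|W(t,\sigma)|\,d\sigma$, for a.e.~$t$ and all $\theta>0$ one has
$${\rm meas}\,\{s\in[0,t]\,;\ |w(t,s)|<\theta\,z(t,s)\}\leq\theta/c .$$
\end{itemize}
The last condition limits the set where the root slides along itself. It allows uniformly simple zeros of $w$, as well as an initial portion where $\omega$ vanishes.

\begin{theorem}\label{t:2}
In addition to {\bf (A)}, let $\partial\Omega$ be $\C^2$, let $h$ be locally Lipschitz, and let $\bfu$ be locally Lipschitz in $(P,\bfk)$, uniformly in $t$. Let $\gamma_1$ be a solution on $[t_0,T]$, with $\gamma_1(T,\cdot)$ not jammed. Assume that either {\rm (a)} $h\equiv0$, or {\rm (b)} $\gamma_1$ satisfies {\bf (C1)--(C3)}.

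Then there exist $C,\kappa,\Delta_0>0$ with the following property. If $\gamma_2$ is any solution with the same base point and base direction, and $\Delta\doteq\|\ov\gamma_1-\ov\gamma_2\|_{\HH^2([0,t_0])}\leq\Delta_0$, then
$$\|\gamma_1(t,\cdot)-\gamma_2(t,\cdot)\|_{\HH^2([0,t])}\leq C\Delta^\kappa$$
as long as both are defined. In case {\rm (a)} one can take $\kappa=1$. In both cases, $\gamma_1$ is the only solution with its initial data.
\end{theorem}

\noindent{\bf Proof. 1.} With the notation of (\ref{x}), set $d(t)\doteq\|x_1(t)-x_2(t)\|_{\L^2([0,t])}$ and $R\doteq Q_1Q_2^T$. Then $\bfk_1=R\bfk_2$, $R(t,0)=I$, and $R_s=R\,[Q_2(x_1-x_2)]$. It follows that
\begin{equation}\label{R}
|R-I|\leq Cd,\qquad\gamma_1-\gamma_2=A_2Q_2(x_1-x_2)+\O(d^2)
\end{equation}
uniformly in $s$. Moreover $\|\gamma_1-\gamma_2\|_{\HH^2}\leq Cd$ and $d(t_0)\leq C\Delta$.

By Theorem~\ref{t:1}, none of the curves $\gamma_1(t,\cdot)$ is jammed. By compactness there is $d_0>0$ such that, while $d\leq d_0$, Lemma~\ref{l:push} applies to both solutions with a single constant $M$. We work under this restriction. The resulting estimates show that it persists if $\Delta_0$ is small. Since $|x_1^0(t)-x_2^0(t)|\leq Cd(t)$, from (\ref{x}) we obtain
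\begin{equation}\label{dd}
\frac d{dt}\,d^2\leq Cd^2+2\big\la x_1-x_2,\;Q_1^T\omega_1-Q_2^T\omega_2\big\ra .
\end{equation}

\step{2} If $h\equiv0$, then (\ref{KT}) and (\ref{R}) give
$$2\la x_1-x_2,Q_2^T\omega_2\ra=\int\big(\phi(\gamma_1)-\phi(\gamma_2)\big)\,d\mu_2+\O(d^2)\geq-Cd^2,$$
because $\phi(\gamma_2)=0$ on the support of $\mu_2$. The same holds with the indices exchanged. Gronwall's lemma settles case (a).

\step{3} We turn to case (b). Contact points other than the tip are tangential. By {\bf (C1)} and compactness, if $d_0$ is small then $\gamma_2$ has no such points. Hence $\mu_i=\lambda_i\delta_t$, where $\lambda_i\geq0$, $g_i\doteq\phi(P_i)\geq0$ and $\lambda_ig_i=0$. Set
$$\hat\omega\doteq\omega_1-\omega_2,\qquad\hat\lambda\doteq\lambda_1-\lambda_2,\qquad\hat\eta\doteq\eta_1-\eta_2,\qquad\hat\xi\doteq\xi_1-R\xi_2,$$
$$D\doteq d+\|\hat\omega\|,\qquad G\doteq|g_1-g_2|,\qquad\Lambda(y)\doteq y\big(1+\log^+(1/y)\big).$$
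Write $\bfn_1=\bfn(P_1)$. Subtracting the two equations (\ref{KT}) we find, uniformly in $s$,
\begin{equation}\label{dif}
2\hat\omega+A_1^*\Big(h(\gamma_1)\hat\xi\,ds+\big(\hat\eta\beta_1\bfk_1(t)-\hat\lambda\bfn_1\big)\delta_t\Big)=\O(d).
\end{equation}
By {\bf (C2)}, $|\hat\eta|\leq CD$. The vector $R\xi_2$ is a subgradient of $y\mapsto|y\times\bfk_1|$ at $Rv_2$, and $|v_1-Rv_2|\leq CD$. Therefore
\begin{equation}\label{xi}
\la\hat\xi,v_1-Rv_2\ra\geq0,\qquad|\hat\xi|\leq\min\{2,\,CD/|w_1|\}.
\end{equation}
With $z$ referring to $\gamma_1$, condition {\bf (C3)} now yields
\begin{equation}\label{log}
\int_0^tz|\hat\xi|\,ds\leq C\int_0^1{\rm meas}\,\{|w_1|<Dz/y\}\,dy\leq C\Lambda(D).
\end{equation}

\step{4} We claim that $|\hat\lambda|\leq CD$ for a.e.~$t$. We can assume that $D$ is small and that $g_i(t)=0$ for some $i$. At a.e.~such time $\dot g_i=0$, so that $g_1+|\dot g_1|\leq CD$. By {\bf (C1)}, compactness and {\bf (C2)}, the quantity
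$$\la w_1(t,t),\bfn_1\ra=\dot g_1-\la\dot P_1,\bfk_1(t)\ra\,\la\bfk_1(t),\bfn_1\ra$$
is bounded away from zero. Since $w_1\perp\bfk_1$, the same is true of $|w_1(t,t)|$ and of $|\bfk_1(t)\times\bfn_1|$. By equicontinuity there are fixed $\ell,c'>0$ such that
$$|w_1(t,s)|\geq c',\qquad|(P_1-\gamma_1(t,s))\times\bfn_1|\geq c'(t-s)\qquad\hbox{for } s\in[t-\ell,t].$$
On this interval $|\hat\xi|\leq CD$. Taking the norm of (\ref{dif}) in $\L^2([t-\ell,t])$ proves the claim.

\step{5} We now pair (\ref{dif}) with $\hat\omega$. We have $A_1\hat\omega=v_1-Rv_2+(RA_2-A_1)\omega_2$. By the second formula in (\ref{A}), the last term is bounded pointwise by $Cd(z+D)$. Thus (\ref{xi}) and (\ref{log}) imply
$$\int_0^th(\gamma_1)\la\hat\xi,A_1\hat\omega\ra\,ds\geq-Cd\,\Lambda(D)\geq-CD\,\Lambda(d).$$
By monotonicity of the subgradient, $\hat\eta\la\bfk_1(t),A_1\hat\omega(t)\ra\geq-CdD$. Finally, step 4 and the relations $\lambda_ig_i=0$ give
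$$\hat\lambda\la\bfn_1,A_1\hat\omega(t)\ra=\hat\lambda(\dot g_1-\dot g_2)+\O(dD)=-|\hat\lambda|\,\dot G+\O(dD).$$
Altogether, $2\|\hat\omega\|^2+|\hat\lambda|\dot G\leq CD\Lambda(d)$. Using step 4 again, we obtain $D\leq C(\Lambda(d)+\dot G_-)$. Since $|\dot G|\leq CD$, this implies $\dot G_+\leq C\Lambda(d)$. By (\ref{dd}), we also have $\dot d\leq CD\leq C_1(\Lambda(d)+\dot G_-)$.

The function $y\doteq d+C_1G$ therefore satisfies $\dot y\leq C\Lambda(y)$ and $y(t_0)\leq C\Delta$. Integrating this Osgood inequality gives the result, with $\kappa=e^{-C(T-t_0)}$. \qed

\section{Branching of solutions}\label{s:6}

The penetration cost is active or not according to the sign of $\la\dot P,\bfk\ra$. We look for initial data where this quantity vanishes to second order in time, and where each of the two regimes produces the sign which sustains it.

\begin{theorem}\label{t:3}
In addition to {\bf (A)}, let $\partial\Omega$ be $\C^3$ and let $h,\bfu$ be $\C^1$. Let $P_*\in\partial\Omega$ and $L>0$ be such that $h(P_*)>0$ and the segment
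$$\gamma_*(s)\doteq P_*+(L-s)\,\bfn(P_*),\qquad s\in[0,L],$$
meets $\ov\Omega$ only at $P_*$. Then every $\C^\infty$ neighborhood of $\gamma_*$ contains a smooth configuration of length $t_0=L$ which does not satisfy {\bf (B)}, and from which two solutions start. They differ on every interval $[t_0,T]$ with $T>t_0$.
\end{theorem}

The base point and the base direction are part of the initial data, and are perturbed as well.

\medskip
\noindent{\bf Proof. 1.} We first choose a family of profiles. Let $\bfn=\bfn(P_*)$, let ${\cal T}=\bfn^\perp$ be the tangent plane, and set
$$S\doteq D^2\phi(P_*),\qquad N(s)\doteq I+(L-s)S .$$
The matrix $S$ is symmetric and $S\bfn=0$. Choose a unit vector $\bfi\in{\cal T}$ and put $\bfj\doteq\bfn\times\bfi$. We arrange that $\la S\bfi,\bfj\ra\neq0$, except in the {\it umbilic case} where $S=\varkappa I$ on ${\cal T}$. Consider smooth maps $V=V_1\bfi+V_2\bfj$ on $[0,L]$ such that, for some $c>0$,
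\begin{equation}\label{V}
V(0)=V'(0)=0,\qquad V(L)=\bfi,\qquad V''(L)=V'''(L)=0,\qquad V_1(s)\geq cs^2 .
\end{equation}
Define the affine map
$$\Phi(V)\doteq\Big(V'(L)+S\bfi,\ \int_0^L\la N\bfi,\,N\bfi-V\ra\,ds\Big)\in{\cal T}\times\R .$$
In the umbilic case we also need
$${\cal I}(V)\doteq\int_0^Lh(\gamma_*)\,Z\,U\,\frac{V_1V_2}{|V|^3}\,ds,$$
where $Z''=1+\varkappa(L-s)$, $U''=(L-s)/2$, and $Z,Z',U,U'$ vanish at $0$. Note that $U>0$ on $]0,L]$, and that $Z$ is a nonzero polynomial.

There is a profile with $\Phi(V)=0$ and, in the umbilic case, ${\cal I}(V)\neq0$. Indeed, start with $\varphi N\bfi+(1-\varphi)c_0s^2\bfi$, where $0\leq\varphi\leq1$ is a cutoff equal to $1$ near $L$. If $c_0>0$ and the support of $\varphi$ are small, then (\ref{V}) holds, the first component of $\Phi$ vanishes, and the second is positive. Let $\varphi_1\geq0$ be a nonzero bump, supported in a subinterval of $]0,L[$ where $\la N\bfi,\bfi\ra>0$. In the umbilic case we also require $h(\gamma_*)Z\neq0$ on this subinterval. Adding a positive multiple of $\varphi_1\bfi$ we achieve $\Phi=0$. In the umbilic case we further add $\varphi_1\bfj$, which leaves $\Phi$ unchanged and makes ${\cal I}\neq0$.

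The linear part of $\Phi$ is onto, even on variations which vanish near $0$ and preserve the conditions at $L$ in (\ref{V}). We thus obtain an affine family $V=V^y$, with $y$ in a small closed ball ${\cal B}\subset{\cal T}\times\R$ centered at $0$, such that
$$\Phi(V^y)=y .$$
On this ball (\ref{V}) holds uniformly and, in the umbilic case, ${\cal I}(V^y)\neq0$.

\step{2} For small $\ve>0$ and $y\in{\cal B}$, define
\begin{equation}\label{ini}
\ov\gamma(s)\doteq P_*-\ve V''(s)+Y(s)\,\bfn,\qquad Y(s)\doteq\int_s^L\sqrt{1-\ve^2|V'''|^2}\,d\sigma .
\end{equation}
These curves have unit speed and tend to $\gamma_*$ in $\C^\infty$ as $\ve\to0$. They touch the obstacle only at the tip $P_*$, where $\ov\gamma'=-\bfn$. They are not straight, since otherwise $V'''\equiv0$ and hence $V\equiv0$. Thus {\bf (B)} fails. In the following, estimates in powers of $\ve$ are uniform in $y$ and $s$.

For a configuration with tip on $\partial\Omega$, write
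$$r\doteq P-\gamma,\qquad a\doteq r\times\bfn(P),\qquad e\doteq\bfk(t)+\bfn(P).$$
Let $J^\eta$, $\eta\in\{0,1\}$, be as in Remark~\ref{r:lin}. On the hyperplane $\{\omega\,;\ \la\bfn(P),\dot P\ra=0\}$ we have $\la\dot P,\bfk(t)\ra=\la\dot P,e\ra$. The minimizer of $J^\eta$ on this hyperplane therefore satisfies, for some $\lambda\in\R$ and some $\xi$ as in (\ref{KT}),
\begin{equation}\label{EL}
\omega+\tfrac12A^*(h\xi\,ds)+\tfrac12\eta\beta\,r\times e=\lambda a,\qquad\quad\la\omega,a\ra=1-\tfrac12|e|^2 .
\end{equation}
For the curve (\ref{ini}) we have $e=0$, so the minimizer does not depend on $\eta$. Moreover $r=\ve V''-Y\bfn$ and $a=\ve V''\times\bfn$. For $f$ with values in ${\cal T}$, (\ref{A}) gives
\begin{equation}\label{Af}
A(f\times\bfn)(s)=\int_0^s(s-\sigma)f(\sigma)\,d\sigma+\O(\ve s^2)\|f\|_\infty .
\end{equation}
Setting $\nu\doteq\|V''\|^{-2}$ and $p\doteq\dot P$, from (\ref{EL}) and $|\xi|\leq1$ we deduce
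\begin{equation}\label{as}
\lambda=\frac\nu{\ve^2}+\O(\ve^{-1}),\quad\ \omega=\lambda a+\O(1),\quad\ v,w=\frac\nu\ve V+\O(s^2),\quad\ p=\frac\nu\ve\bfi+\O(1).
\end{equation}
In particular $|w|\geq c's^2/\ve$. Now $w/s^2$ is a continuous polynomial function of $(\omega,\bfk)\in\C^0\times\C^0$, with values in $\L^\infty$. Hence $\xi=w/|w|$ is a smooth function of $(\omega,\bfk)$ near these initial values. The derivative of $\frac12A^*(h\xi\,ds)$ with respect to $\omega$ is
$${\cal H}\zeta\doteq\tfrac12A^*\Big(\frac h{|w|}\,\Pi A\zeta\,ds\Big),$$
where $\Pi(s)$ is the orthogonal projection on the line spanned by $\bfk\times\xi$. Since $|A\zeta(s)|\leq s^2\|\zeta\|_\infty$, the norm of ${\cal H}$ on $\C^0$ is $\O(\ve)$. Consequently the system
\begin{equation}\label{lin}
(I+{\cal H})\zeta-\ell a=f,\qquad\la\zeta,a\ra=g
\end{equation}
has a unique solution $(\zeta,\ell)\in\C^0\times\R$, and
\begin{equation}\label{le}
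\|\zeta\|_\infty+\ve|\ell|\leq C\big(\|f\|_\infty+|g|/\ve\big).
\end{equation}
This is explicit when ${\cal H}$ is replaced by $0$, and the general case follows by a Neumann series.

\step{3} By Remark~\ref{r:lin}, for $\eta=0,1$ there is a solution $\gamma^\eta$ of the evolution problem with $J^\eta$ in place of $J$, starting from (\ref{ini}). In this step $\ve$ and $y$ are fixed, and $\tau\doteq t-t_0$ is small. Only the tip can touch the obstacle. At a.e.~time where it does not, $\omega=0$ is admissible, so $\|\omega(t)\|$ has a bound independent of $\ve$. At such times
$$\frac d{dt}\phi(P)=\la\bfn(P),\bfk(t)\ra+\la\omega,a\ra=-1+\O(\ve)<0 .$$
Since $\phi(P)\geq0$ and $\phi(P(t_0))=0$, we conclude that $\phi(P)\equiv0$. After a change on a null set of times, $\omega(t)$ is thus the minimizer on the hyperplane and solves (\ref{EL}).

We claim that $(\omega(t),\lambda(t))\in\C^0([0,L])\times\R$ is right differentiable at $t_0$. By uniform convexity, $\omega(t)\to\omega(t_0)$ in $\L^2$. By (\ref{EL}), $\lambda(t)$ is bounded, the functions $\omega(t,\cdot)$ are uniformly Lipschitz, and $\omega(t,t)=0$. Hence $\omega$ and $\xi$ converge uniformly, and $\lambda(t)\to\lambda(t_0)$.

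On the new arc $[L,t]$ we have $\int_L^t|\omega|\,ds=\O(\tau^2)$. The contribution of this arc to $A^*(h\xi\,ds)$ on $[0,L]$ is $\tau\,h(P_*)\,r(t_0,\cdot)\times\xi(t_0,L)+o(\tau)$. Up to an error $o(\tau)$, the restriction of (\ref{EL}) to $[0,L]$ is therefore a $\C^1$ equation for $(\omega,\lambda)$, with parameters
$$\tau,\qquad\bfk(t,\cdot)\in\C^0([0,L]),\qquad P(t),\qquad\bfk(t).$$
These parameters are right differentiable at $t_0$, with derivatives independent of $\eta$. The linearization in $(\omega,\lambda)$ is the invertible system (\ref{lin}). The claim follows from the implicit function theorem.

Next, we have
\begin{equation}\label{de}
\dot e=\bfu\times\bfk(t)+D^2\phi(P)\bfk(t)+{\cal L}\omega,\qquad{\cal L}\zeta\doteq\int_0^t\Big(\zeta\times\bfk(t)+D^2\phi(P)(\zeta\times r)\Big)ds .
\end{equation}
Thus $\dot e$ and $\dot P$ are also right differentiable at $t_0$. From now on, quantities without a time argument are evaluated at $t_0$. The vectors $p$ and $b\doteq\dot e$ lie in ${\cal T}$ and do not depend on $\eta$. Along $\gamma^\eta$ we obtain
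\begin{equation}\label{q}
\la\dot P(t),\bfk(t)\ra=\la\dot P(t),e(t)\ra=\la p,b\ra\,\tau+q^\eta\tau^2+o(\tau^2),\qquad q^\eta\doteq\tfrac12\la p,\ddot e^\eta\ra+\la\dot p^\eta,b\ra .
\end{equation}
All these coefficients are determined by $\ov\gamma$ and $\eta$, through (\ref{EL}) and its linearization. They depend continuously on $y$, because the initial minimizer does so in $\C^0$, by the argument used above for $t\to t_0$.

\step{4} We now compute the leading terms as $\ve\to0$. By (\ref{as}),
$$\dot a=(p-v)\times\bfn+r\times Sp=\frac\nu\ve\,(N\bfi-V)\times\bfn+\O(1).$$
The derivatives $\gamma_t,\bfk_t$ are $\O(\ve^{-1})$. With $\omega$ held fixed, the time derivative of $w$ is $\O(s^2\ve^{-2})$, hence that of $\xi$ is $\O(\ve^{-1})$. Differentiating (\ref{EL}) we thus find
\begin{equation}\label{dEL}
(I+{\cal H})\dot\omega^\eta-\dot\lambda^\eta a=\lambda\dot a-\tfrac12\eta\beta\,r\times b+\O(\ve^{-1}),\qquad\la\dot\omega^\eta,a\ra=-\la\omega,\dot a\ra,
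\end{equation}
while (\ref{de}) gives $\ddot e^\eta={\cal L}\dot\omega^\eta+\O(\ve^{-2})$. Neither remainder depends on $\eta$. For $\eta=0$, the estimate (\ref{le}) yields $\dot\omega^0=\O(\ve^{-3})$ and $\dot\lambda^0=\O(\ve^{-4})$. Therefore
$$\dot\omega^0=\dot\lambda^0a+\lambda\dot a+\O(\ve^{-2}).$$
Combining this with (\ref{as}) and (\ref{de}), we get
\begin{equation}\label{bE}
b=\lambda{\cal L}a+\O(1),\qquad\quad E\doteq\ddot e^0-\frac{\dot\lambda^0}\lambda\,b=\lambda{\cal L}\dot a+\O(\ve^{-2}).
\end{equation}
For $f$ with values in ${\cal T}$ one has ${\cal L}(f\times\bfn)=\int_0^LNf\,ds+\O(\ve)\|f\|_\infty$. Moreover $\int_0^LNV''ds=V'(L)+S\bfi$. We conclude that
\begin{equation}\label{deg}
\Big(\frac\ve\nu\,b,\ \frac{\ve^4}{\nu^3}\la p,E\ra\Big)=\Phi(V^y)+\O(\ve)=y+\O(\ve).
\end{equation}

\step{5} Here we study the response to a tip force orthogonal to $p$. Set
$$\bfi_\ve\doteq\frac p{|p|}=\bfi+\O(\ve),\qquad\bfj_\ve\doteq\bfn\times\bfi_\ve,\qquad\psi\doteq-\tfrac12\,r\times\bfj_\ve=-\tfrac12(L-s)\,\bfj\times\bfn+\O(\ve).$$
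Let $(\zeta,\ell)$ solve (\ref{lin}) with $f=\psi$ and $g=0$, and define $\chi\doteq\la\bfi_\ve,{\cal L}\zeta\ra$. We claim that, for each small $\ve$, the function $\chi$ has a fixed sign and is bounded away from zero on the set $\{y\in{\cal B}\,;\ |b|\leq1\}$.

By (\ref{le}), $\zeta=\O(1)$. Since $\int_0^L(L-s)V_2''\,ds=V_2(L)=0$, we have $\la\psi,a\ra=\O(\ve^2)$. Pairing (\ref{lin}) with $a$ then gives $\ell=\O(1)$, and hence
$$\zeta=\psi-{\cal H}\psi+\ell a+\O(\ve^2).$$
If $|b|\leq1$, then ${\cal L}a=\O(\ve^2)$ by (\ref{bE}). Moreover
$${\cal L}\psi=-\frac12\int_0^L\Big(Y\bfj_\ve+|r|^2S\bfj_\ve-\la\bfj_\ve,r\ra\,Sr\Big)ds,$$
where $|r|^2=(L-s)^2+\O(\ve^2)$, and both $\la\bfj_\ve,r\ra$ and $Sr$ are $\O(\ve)$. Therefore
\begin{equation}\label{chi}
\chi=-\frac{L^3}6\la S\bfi_\ve,\bfj_\ve\ra-\la\bfi_\ve,{\cal L}{\cal H}\psi\ra+\O(\ve^2).
\end{equation}
The second term is $\O(\ve)$, so the claim holds if $\la S\bfi,\bfj\ra\neq0$.

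In the umbilic case the first term in (\ref{chi}) is exactly zero. We have ${\cal L}^*\bfi_\ve=N\bfi\times\bfn+\O(\ve)$. From (\ref{Af}) and (\ref{as}) it follows that
$$A{\cal L}^*\bfi_\ve=Z\bfi+\O(\ve s^2),\qquad A\psi=-U\bfj+\O(\ve s^2),$$
$$\frac1{|w|}=\frac{\ve\,(1+\O(\ve))}{\nu|V|},\qquad\la\bfi,\Pi\bfj\ra=-\frac{V_1V_2}{|V|^2}+\O(\ve).$$
Hence
$$\chi=-\frac12\int_0^L\frac h{|w|}\,\big\la A{\cal L}^*\bfi_\ve,\,\Pi A\psi\big\ra\,ds+\O(\ve^2)=-\frac\ve{2\nu}\,{\cal I}(V^y)+\O(\ve^2).$$
Since ${\cal I}(V^y)$ is continuous and nonzero on ${\cal B}$, the claim is proved.

\step{6} Fix $\ve$ so small that the above holds and the error in (\ref{deg}) is less than half the radius of ${\cal B}$. Let $\delta\neq0$ be small, with the same sign as $\chi$. We look for $y\in{\cal B}$ such that
\begin{equation}\label{goal}
b=\delta\,\bfj_\ve,\qquad q^0+q^1=0 .
\end{equation}
If the first equation holds, then $\la p,b\ra=0$, and (\ref{dEL}) gives $\dot\omega^1-\dot\omega^0=\beta\delta\zeta$. In this case
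$$q^1-q^0=\delta\,\Gamma,\qquad q^0+q^1=\la p,E\ra+\delta\,\Xi,$$
where
$$\Gamma\doteq\beta\Big(\tfrac12|p|\,\chi+\delta\,\la A\zeta(L),\bfj_\ve\ra\Big),\qquad\Xi\doteq2\la\dot p^0,\bfj_\ve\ra+\Gamma .$$
The functions $\Gamma,\Xi$ are defined and continuous on all of ${\cal B}$, and remain bounded as $\delta\to0$. Consider the map
$$\Psi(y)\doteq\Big(\frac\ve\nu\,(b-\delta\bfj_\ve),\ \frac{\ve^4}{\nu^3}\big(\la p,E\ra+\delta\,\Xi\big)\Big)\in{\cal T}\times\R .$$
By (\ref{deg}), for small $|\delta|$ the continuous map $y\mapsto y-\Psi(y)$ sends ${\cal B}$ into itself. Brouwer's theorem provides a zero of $\Psi$, which solves (\ref{goal}). Since $\beta=\alpha h(P_*)>0$, step 5 gives $\delta\,\Gamma>0$ at this point, provided that $|\delta|$ is small enough. We have thus found initial data for which
$$\la p,b\ra=0,\qquad q^0<0<q^1 .$$

\step{7} By (\ref{q}), for small $t-t_0>0$ we have $\la\dot P,\bfk\ra<0$ along $\gamma^0$, and $\la\dot P,\bfk\ra>0$ along $\gamma^1$. In both cases $J=J^\eta$ at the angular velocity $\omega^\eta(t)$. On the other hand $J\geq J^\eta$ everywhere, and $\omega^\eta(t)$ minimizes $J^\eta$ under the constraints (\ref{con}) for a.e.~$t$. Hence $\omega^\eta(t)$ solves {\bf (OP)}, and both $\gamma^0$ and $\gamma^1$ are solutions. The opposite signs of $\la\dot P,\bfk\ra$ show that they differ on every interval $[t_0,T]$. \qed

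\begin{remark}
For $T$ close to $t_0$, both solutions satisfy {\bf (C1)}. They also satisfy {\bf (C3)}, because $|w|\geq cs^2$ and $z\leq Cs^2$. Condition {\bf (C2)} holds on $[t_1,T]$ for every $t_1>t_0$. Thus {\bf (C2)} cannot be omitted from Theorem~\ref{t:2}, and neither solution branches again during $]t_0,T[$. We do not know whether {\bf (C1)} or {\bf (C3)} can be omitted. The construction uses both tangent directions of the obstacle, so it leaves open the question of uniqueness for the planar model with $h\not\equiv0$.
\end{remark}

\end{document}
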